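\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ed}{\operatorname{ed}}
\newcommand{\dS}{d_{\operatorname{SRVT}}}

\title{Linearizing the space of convex loops: The Square Root Velocity and Wasserstein-Fisher-Rao distances are Hilbertian up to a constant}
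\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cristinelli and Iglesias recently identified the square root velocity distance between convex planar loops with the Wasserstein--Fisher--Rao (WFR) distance between their length measures. In this paper, we prove that the resulting metric space is Euclidean up to a universal constant: a single explicit map into a Hilbert space preserves all distances up to a fixed factor, whatever the size, regularity or number of edges of the loops. The same holds for the WFR distance between arbitrary finite measures on the circle or on the line, which gives unbalanced optimal transport a substitute for the quantile isometry. The proof rounds the corners of a loop at every scale and records the rounded pieces in random local affine frames. We also show that no choice of parametrizations, such as alignment to a template, gives such an embedding, and that no embedding exists for simple polygons without the convexity assumption.
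\end{abstract}

\section{Introduction}
Elastic distances compare two curves after searching for the best correspondence between their points. The one induced by the square root velocity transformation (SRVT) \cite{SKJJ} is the most widely used, because it is an $L^2$ distance as long as the parametrizations are fixed. This flat structure is lost when passing to unparametrized shapes. Most methods of data analysis, however, take vectors as input, so in practice one aligns all shapes to a template and treats the results as points of a Hilbert space. The same strategy is common for the Wasserstein distance \cite{WSBOR} and for its unbalanced counterpart \cite{CCST}, the Wasserstein--Fisher--Rao (WFR) or Hellinger--Kantorovich distance \cite{CPSV,KMV,LMS}. These linearizations preserve distances to the template, but give no uniform control of the distances between the data.

It is then natural to ask whether a faithful linearization exists at all. For quotients of Hilbert spaces and for transport distances the answer is often negative. Euclidean orbit spaces can require arbitrarily large distortion \cite{BDMQV}, and the $2$-Wasserstein space over $\R^3$ does not embed into a Hilbert space even coarsely \cite{ANN}. The classical exception is balanced transport on the line, where quantile functions provide an isometric embedding into $L^2(0,1)$.

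Following a related result for surfaces \cite{BHK}, Cristinelli and Iglesias \cite{CI} proved that the SRVT distance between convex loops is the WFR distance between their length measures on $S^1$. This makes the question for convex shapes one-dimensional, but it also makes it unbalanced. Quantiles no longer give the optimal matching, since mass created at one point shifts all the quantiles after it. The WFR geometry has been compared with Hilbert and Wasserstein geometries near a reference measure \cite{CCST} and along regular geodesics \cite{SMG}. To our knowledge, no global embedding with bounded distortion was known, even on an interval.

\subsection*{Contribution and outlook}
Our main result, Theorem \ref{thm:main}, provides one. For $X=\R$ and $X=S^1$ we construct a map $\Psi$ from the finite nonnegative measures on $X$ to a Hilbert space, such that the WFR distance $\calU$ satisfies
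\[
\calU(\mu^0,\mu^1)\le\|\Psi(\mu^0)-\Psi(\mu^1)\|\le C\,\calU(\mu^0,\mu^1)
\]
with a universal constant $C$. By \cite{CI}, the same inequalities hold for the SRVT distance between convex loops. The map involves neither a template nor a matching between the two objects. Hence, up to a constant factor, the optimization over reparametrizations can be replaced by a computation carried out on each shape separately, and Euclidean tools such as positive definite kernels and dimension reduction apply with uniform guarantees.

Two negative results delimit the theorem. Every rule that selects one parametrization for each shape has Lipschitz constant at least $N/\pi$ on regular $N$-gons (Proposition \ref{prop:nosection}), so the usual linearization cannot replace $\Psi$. Moreover, simple polygons admit no embedding with bounded distortion (Proposition \ref{prop:stairs}), so convexity cannot be dropped.

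The main difficulty is to build features that detect a perturbation at every scale without counting it at many scales, which would cost a logarithm. Several of our tools are borrowed. The rounding of Section \ref{sec:round} is the isotonic projection used for sticky particles in \cite{NS}. The gluing of affine maps in Section \ref{sec:lower} is that of Whitney \cite{Whi}, and taking a slope from a distant location is reminiscent of Sobolev extension theory \cite{FIL}. Describing an object through windows at all scales, in a way that tolerates shifts, also underlies the embedding of edit distance in \cite{OR}, where the distortion is necessarily unbounded.

We do not estimate $C$, and the value given by the proof is certainly large. As in \cite{CI}, loops are considered modulo translations and reparametrizations, but not rotations. Finding embeddings with constants small enough for numerical use is left for future work.

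\subsection*{Organization of the paper}
Section \ref{sec:pre} recalls the two distances and reduces the problem to discrete probability measures on an interval. In Section \ref{sec:round} we encode such a measure by two functions, called range and position, and express the WFR distance through them. Section \ref{sec:emb} turns the positions into vectors and proves the embedding theorem. Its consequences and the two negative results are in Section \ref{sec:cons}.

\subsection*{Notation and standing assumptions}
We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if also $b\lesssim a$. The cone of finite nonnegative Borel measures on $X$ is $\mathcal M_+(X)$. We set $B(s,r)=(s-r,s+r)$, and $J^r$ is the $r$-neighborhood of an interval $J$. Norms without subscript are $L^2$ or Hilbert norms. Scales, denoted $w$ and $W$, are always powers of $2$. Superscripts $0$ and $1$ distinguish the objects associated with two measures $\mu^0$ and $\mu^1$.

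\section{Preliminaries}\label{sec:pre}
\subsection{Square root velocity and Wasserstein-Fisher-Rao}
For an absolutely continuous loop $c:S^1\to\mathbb C$ with $c'\ne0$ a.e., let $q_c=c'/\sqrt{|c'|}$. The SRVT distance is $\dS(c_0,c_1)=\inf_\phi\|q_{c_0}-q_{c_1\circ\phi}\|$, where $\phi$ ranges over orientation-preserving homeomorphisms of $S^1$ that are absolutely continuous together with their inverses. The length measure of $c$ is $\mu_c=(c'/|c'|)_\#(|c'|\dd s)$.

\begin{definition}
For $X=\R$ or $S^1$ with its length distance, and $\mu^0,\mu^1\in\mathcal M_+(X)$, we set
\[
\calU^2(\mu^0,\mu^1)=\inf_\alpha\int r_0^2+r_1^2-2r_0r_1\cos\big(\min\{\operatorname{dist}(x_0,x_1),\tfrac\pi2\}\big)\dd\alpha,
\]
where $\alpha$ ranges over nonnegative measures on $(X\times\R_+)^2$ with $(x_i)_\#(r_i^2\alpha)=\mu^i$ for $i=0,1$.
\end{definition}
The distance $\calU$ metrizes narrow convergence, and $\calU^2$ is subadditive in the pair $(\mu^0,\mu^1)$ \cite[Section 7]{LMS}. The integrand is comparable to
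\begin{equation}\label{eq:cost}
(r_0-r_1)^2+r_0r_1\min\{1,\operatorname{dist}(x_0,x_1)\}^2.
\end{equation}

\begin{theorem}[{\cite[Section 3.3]{CI}}]\label{thm:CI}
If $c_0,c_1$ are positively oriented convex loops, then $\dS(c_0,c_1)=\calU(\mu_{c_0},\mu_{c_1})$.
\end{theorem}

\subsection{Reduction to an interval}
Let $\calP$ be the set of finitely supported probability measures on $[\frac14,\frac34]$.

\begin{lemma}\label{lem:red}
If $(\calP,\calU)$ has a bounded bi-Lipschitz embedding $\Psi_0$ into a Hilbert space, then $\mathcal M_+(\R)$ and $\mathcal M_+(S^1)$ have bi-Lipschitz embeddings into a Hilbert space.
\end{lemma}
\begin{proof}
By density, $\Psi_0$ extends to all probability measures on $[\frac14,\frac34]$. For two of them and $a,b\ge0$, rescaling the radii gives
\[
\calU^2(a^2\mu^0,b^2\mu^1)=(a-b)^2+ab\,\calU^2(\mu^0,\mu^1).
\]
Since $\calU$ and $\Psi_0$ are bounded on probability measures, this is comparable to $(a-b)^2+\min\{a,b\}^2\calU^2(\mu^0,\mu^1)$, and so is the squared distance between the images under $a^2\mu\mapsto a\,(1,\Psi_0(\mu))$. This embeds the measures on any interval of length $\frac12$.

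Choose uniformly Lipschitz functions $\chi_i\ge0$ on $X$ with $\sum_i\chi_i^2=1$, supported in intervals of length $\frac12$ with bounded overlap. We claim that
\[
\sum_i\calU^2(\chi_i^2\mu^0,\chi_i^2\mu^1)\asymp\calU^2(\mu^0,\mu^1).
\]
The inequality $\gtrsim$ is subadditivity. For the other one, replace $r_j$ by $\chi_i(x_j)r_j$ in a coupling and sum \eqref{eq:cost} over $i$, using $\sum_i(\chi_i(x_0)-\chi_i(x_1))^2\lesssim\min\{1,\operatorname{dist}(x_0,x_1)\}^2$. The direct sum of the embeddings of the measures $\chi_i^2\mu$ is the required map.
\end{proof}

\subsection{Estimates from harmonic analysis}
We use the $L^2$ bound for the uncentered Hardy--Littlewood maximal operator $M$, and two further classical results. Carleson's embedding theorem \cite[Chapter II]{Ste} states that if a measure $\rho$ on $\R\times(0,\infty)$ satisfies $\rho(J\times(0,|J|])\lesssim|J|$ for all intervals $J$, then
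\begin{equation}\label{eq:carleson}
\int\Big(\sup_{r\ge\eta}\frac1r\int_{B(s,r)}|f|\Big)^2\dd\rho(s,\eta)\lesssim\|f\|^2.
\end{equation}
Dorronsoro's theorem \cite{Dor} in dimension one states that, for $v\in H^1(\R)$,
\begin{equation}\label{eq:dor}
\sum_{r\in2^{\mathbb Z}}\int_\R\beta(z,r)^2\dd z\lesssim\|v'\|^2,\qquad
\beta(z,r):=\frac1r\min_{l\text{ affine}}\|v-l\|_{L^\infty(B(z,20r))}.
\end{equation}

\section{Rounding the corners}\label{sec:round}
The quantile function of a length measure is the tangent angle as a function of arc length, and its jumps are the corners of the loop. In this section we round these corners with radii $2^{-k}$ and record the change from one radius to the next. The outcome is a family of small pieces, each with a position along the curve and with a range, which is the displacement that the piece is able to detect.

\subsection{Pools, positions and ranges}
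Fix $\mu\in\calP$ with mean $\bar\mu$. Let $\theta$ be its quantile function on $(0,1)$, extended by $0$ to the left and by $1$ to the right, and let $\Theta(s)=\int_{-\infty}^s\theta$. Thus $\mathrm d\theta$ is a finitely supported probability measure on $[0,1]$. For integers $k\ge-3$, which we call levels, define
\[
\Theta_k=2^{k-1}s^2-\operatorname{conv}(2^{k-1}s^2-\Theta),\qquad\theta_k=\Theta_k',\qquad O_k=\{\Theta_k>\Theta\},
\]
where $\operatorname{conv}$ is the convex envelope. Equivalently, $\Theta_k$ is the least majorant of $\Theta$ with $\Theta_k''\le2^k$. The components of $O_k$ are the \emph{pools} of level $k$. The operator $\Av_k$ replaces a function by its average on each of these pools, and leaves it unchanged off $O_k$.

\begin{lemma}\label{lem:pools}
The following properties hold.
\begin{enumerate}
\item There are finitely many pools of level $k$, $\theta_k=\theta$ off $O_k$, and $\theta_k'=2^k\one_{O_k}$. Each of these pools $I$ satisfies $\mathrm d\theta(I)=2^k|I|$.
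\item $O_{k+1}\subset O_k$. If $I$ is a pool of level $j\le k$, then $O_k$ has density $2^{j-k}$ in $I$, and density at most $2^{j+1-k}$ in every initial or final segment of $I$.
\item $O_{-3}$ and $O_{-2}$ are intervals centered at $1-\bar\mu$, of lengths $8$ and $4$.
\item $\sum_k\int_{O_k}(\Av_k|f|)^2\lesssim\|f\|^2$ for all $f\in L^2(\R)$.
\end{enumerate}
\end{lemma}
\begin{proof}
On a pool the convex envelope is affine, so pools are bounded and $\theta_k'=2^k$ on them. Off $O_k$, the convex function $\Theta$ touches the semiconcave function $\Theta_k$ from below, so both are differentiable and $\theta=\theta_k$. Hence $\mathrm d\theta(I)=2^k|I|$, every pool contains a jump of $\theta$, and every jump lies in a pool. This proves point 1.

Minimality gives $\Theta\le\Theta_k\le\Theta_j$ for $j\le k$. The pools are therefore nested, and $2^k|O_k\cap I|=\mathrm d\theta(I)=2^j|I|$. If $a$ is the left end of $I$, convexity of $\Theta_k$ yields
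\[
\Theta(a)+r\theta(a)+r\theta_k(a+r)\le\Theta_k(a+2r)\le\Theta_j(a+2r)\le\Theta(a)+2r\theta(a)+2^{j+1}r^2.
\]
Thus $2^k|O_k\cap(a,a+r)|=\theta_k(a+r)-\theta(a)\le2^{j+1}r$. The right end is symmetric.

Since $\int_I(\theta_k-\theta)=0$ on a pool of level $k$, its midpoint is the barycenter of $\mathrm d\theta$ on $I$, and lies in $[0,1]$. For $k\le-2$ the pools have total length at least $4$. If there were several, the outermost midpoints would be at distance at least $2$. This gives point 3. Finally, $O_k\setminus O_{k+1}$ fills half of each pool of level $k$, so the sum in point 4 is at most $2\sum_k\int_{O_k\setminus O_{k+1}}(Mf)^2\le2\|Mf\|^2$.
\end{proof}

The function $g_k=\theta_{k+1}-\theta_k$ vanishes off $O_k$. Its slope is $2^k$ on $O_{k+1}$ and $-2^k$ on $O_k\setminus O_{k+1}$, and $\theta-\theta_{-3}=\sum_kg_k$ in $L^2(\R)$.

\begin{definition}
Let $\Omega$ be the set of pairs $\omega=(k,x)$ with $k\ge-3$ and $x\in(0,1)$, equipped with the measure $\mathrm d\omega=2^k\dd x$ on level $k$. The \emph{position} $s(\omega)$ is the least solution of $\theta_k(s)=x$, and the \emph{range} is $h(\omega)=2^{-k}g_k(s(\omega))$.
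\end{definition}
The measure space $\Omega$ does not depend on $\mu$. On level $k$, the position maps $\mathrm d\omega$ to $4^k\dd s$ restricted to $O_k$. All positions lie in $[-4,5]$, and $|h|$ is at most half the length of the pool containing $s$, so $|h|\le2^{-k-1}$.

\begin{lemma}\label{lem:force}
Let $N(J,t)$ be the measure of $\{\omega:s(\omega)\in J,\ |h(\omega)|\ge t\}$. Then $N(\R,t)\le1/t$, and consequently $\int\min\{|h|,T\}^2\dd\omega\le2T$. Moreover, for every interval $J$,
\[
t\,N(J,t)\lesssim T\,N(J^{5T},T)\qquad\text{whenever }0<t\le T\le\tfrac12.
\]
\end{lemma}
\begin{proof}
Only levels with $2^k\le1/(2t)$ contribute to $N(\R,t)$, which gives the first claim. For the second one, by covering it suffices to show $tN(J,t)\lesssim TN(J^{4T},T)$ when $|J|=T$ and $J$ meets $O_{-3}$.

If $J$ meets $O_{-2}$, let $p\ge-2$ be the largest level at which a pool of length at least $4T$ meets $J$. Otherwise let $p=-2$. In both cases $J^{4T}$ contains an interval of length $4T$ on which $2^{1-p}g_{p-1}$ is affine with slope $\pm1$. Hence $N(J^{4T},T)\gtrsim4^pT$.

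The levels $k\le p$ contribute $\lesssim4^pT$ to $N(J,t)$. The pools of level $p+1$ that meet $J$ have total length at most $9T$, so their $\mathrm d\theta$-mass is $\delta\lesssim2^pT$. For $k>p$, the pools of level $k$ inside them have total length $2^{-k}\delta$, and they contribute only if $2^k\le\delta/t$. These levels therefore contribute at most $\sum_{2^k\le\delta/t}2^k\delta\lesssim4^pT^2/t$. Altogether, $tN(J,t)\lesssim4^pT^2$.
\end{proof}

\subsection{Variation along paths}\label{sec:paths}
Let $\mu^0,\mu^1\in\calP$. By Cauchy--Schwarz, an optimal coupling can be chosen finitely supported \cite[Appendix B]{CI}. It gives unit vectors $q^0,q^1\in\mathbb C^d$ with $|q^0-q^1|=\calU(\mu^0,\mu^1)$ and $\mu^j=\sum_i|q_i^j|^2\delta_{\arg q_i^j}$. Normalizing the segment between them, which stays at distance at least $1/\sqrt2$ from the origin, we obtain a path
\[
\mu_\tau=\sum_i\alpha_i(\tau)\delta_{x_i(\tau)}\in\calP,\qquad\tau\in[0,1],
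\]
with $\alpha_i,x_i$ analytic and $\alpha_i>0$ on $(0,1)$. The order of the atoms changes finitely many times. At any other time, set $\xi=\dot x_i$ and $v'=\dot\alpha_i/\alpha_i$ on the subinterval of $(0,1)$ occupied by the $i$-th atom, with $\xi=v=0$ off $(0,1)$ and $v$ continuous. Then
\begin{equation}\label{eq:path}
\partial_\tau\theta=\xi-v\dd\theta,\qquad\calN^2:=\|\xi\|^2+\|v'\|^2\lesssim\calU^2(\mu^0,\mu^1).
\end{equation}
The next lemma says that positions are carried by the flow of $v$, up to a square integrable error.

\begin{lemma}\label{lem:velocity}
Along this path $h(\omega)$ is Lipschitz in $\tau$, and $s(\omega)$ is locally Lipschitz where $h(\omega)\ne0$, with constants depending only on the path and the level. Setting $n=\dot s-v(s)$, for a.e.\ $\tau$ we have
\[
|\partial_\tau\bar\mu|^2+\int\dot h^2\dd\omega+\int_{\{h\ne0\}}n^2\dd\omega\lesssim\calN^2.
\]
\end{lemma}
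\begin{proof}
The formula
\[
\theta_k(s)=2^ks-\sup_{a<s}\,\inf_{b>s}\,\frac1{b-a}\int_a^b(2^kr-\theta(r))\dd r
\]
shows that $\theta\mapsto\theta_k$ preserves order and commutes with translations of the variable and of the values. The quantile function at time $\tau'$ is at most $\theta(\cdot+\varepsilon)+\varepsilon$, with $\varepsilon$ a multiple of $|\tau-\tau'|$. Hence $\theta_k$ is Lipschitz in $(\tau,s)$. Since $|g_k'|\le\theta_k'$, we can write $g_k=G\circ\theta_k$ with $G$ $1$-Lipschitz, and the regularity claims follow.

For a.e.\ $\tau$, the derivative $\partial_\tau\theta_k$ is constant on each pool, because the slope there is always $2^k$. Off $O_k$ we have $\partial_\tau\Theta_k=\partial_\tau\Theta$, because the nonnegative function $\Theta_k-\Theta$ vanishes there. By \eqref{eq:path}, the function $Z_k=\partial_\tau\theta_k+v\theta_k'$ therefore equals $\xi$ a.e.\ off $O_k$, while on a pool $I$
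\[
Z_k(s)=\Av_k\xi+\frac1{|I|}\int_I(v(s)-v(r))\dd\theta(r).
\]
So $|Z_k-\Av_k\xi|\le\one_{O_k}\Av_k|v'|$. The $\Av_k$ are nested orthogonal projections, and together with point 4 of Lemma \ref{lem:pools} this gives
\[
\sum_k\Big(\|Z_{k+1}-Z_k\|^2+\int_{O_k}Z_k^2\Big)\lesssim\calN^2.
\]
Differentiating $\theta_k(s(\omega))=x$ gives $n=-2^{-k}Z_k(s)$, and then $\dot h=2^{-k}(Z_{k+1}-Z_k+g_k'n)$, a.e.\ on $\{h\neq0\}$. Elsewhere $\dot h=0$ a.e. We conclude by changing variables from $\mathrm d\omega$ to $4^k\dd s$, and by noting that $\partial_\tau\bar\mu=\int_0^1(\xi+\theta v')$.
\end{proof}

\subsection{Recovering the distance}
\begin{proposition}\label{prop:recover}
Let $\mu^0,\mu^1\in\calP$, and let $v\in H^1(\R)$ be supported in $[-10,10]$. Then
\[
\calU^2(\mu^0,\mu^1)\lesssim|\bar\mu^0-\bar\mu^1|^2+\|h^0-h^1\|^2+\|v'\|^2+\int\min\{|h^0|,|s^1-s^0-v(s^0)|\}^2\dd\omega.
\]
\end{proposition}
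\begin{proof}
Denote the right-hand side by $\mathcal R$. Since $\calU^2\le2$, we may assume $\|v'\|\le1$. The open set $\{Mv'>\frac12\}$ has measure $\lesssim\|v'\|^2$. Replace $v$ by its affine interpolant on each component $J$ of this set. This does not increase $\|v'\|$, keeps the support bounded, and changes $v$ by at most $|J|$ on $J$. By Lemma \ref{lem:force}, $\sum_J\int\min\{|h^0|,|J|\}^2\dd\omega\lesssim\|v'\|^2$. We may thus assume $|v'|\le\frac12$, so that $\gamma=\operatorname{Id}+v$ is bi-Lipschitz. Put $\Delta_k=g_k^0-g_k^1\circ\gamma$.

We first estimate each level. If $|g_k^0(s)|\ge|g_k^1(\gamma(s))|$ and $\Delta_k(s)\ne0$, then $s=s^0(\omega)$ for some $\omega$ of level $k$. If $|g_k^0(s)|<|g_k^1(\gamma(s))|$, then $\gamma(s)=s^1(\omega)$ for some such $\omega$. In both cases, since the functions $g_k$ are $2^k$-Lipschitz and $|\Delta_k(s)|$ is at most twice the larger of the two values,
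\[
2^{-k}|\Delta_k(s)|\lesssim|h^0-h^1|+\min\{|h^0|,|s^1-\gamma(s^0)|\}\qquad\text{at }\omega.
\]
Changing variables gives $\sum_k\|\Delta_k\|^2\lesssim\mathcal R$.

Next we show that the $\Delta_k$ are almost orthogonal. Let $j<k$, and let $I=(a,b)$ be a pool of level $j+1$ for $\mu^0$. On $I$ we have $(g_j^0)'=2^j$ and $(g_j^1\circ\gamma)'\le2^j(1+v')$. Hence $u=\Delta_j+2^j(v-v(a))$ is nondecreasing on $I$, and $|u-\Delta_j|\le\Av_{j+1}|v'|$ because $2^j|I|\le1$. Each superlevel set of $u^2$ consists of an initial and a final segment of $I$. Points 2 and 4 of Lemma \ref{lem:pools} thus give
\[
\int_{O_k^0}\Delta_j^2\lesssim2^{j-k}(\|\Delta_j\|^2+\varepsilon_j^2),\qquad\text{with }\sum_j\varepsilon_j^2\lesssim\|v'\|^2.
\]
Exchanging the two measures and replacing $\gamma$ by $\gamma^{-1}$, we get the same bound on $\gamma^{-1}(O_k^1)$. As $\Delta_k$ vanishes outside these two sets,
\[
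|\langle\Delta_j,\Delta_k\rangle|\lesssim2^{(j-k)/2}(\|\Delta_j\|+\varepsilon_j)\|\Delta_k\|,
\]
and so $\|\sum_k\Delta_k\|^2\lesssim\mathcal R$. By point 3 of Lemma \ref{lem:pools}, also $\|\theta_{-3}^0-\theta_{-3}^1\circ\gamma\|\lesssim|\bar\mu^0-\bar\mu^1|+\|v'\|$. Therefore $\|\theta^0-\theta^1\circ\gamma\|^2\lesssim\mathcal R$.

Finally, couple $\mu^0$ and $\mu^1$ by pushing forward $\mathrm ds$ under
\[
x_0=\theta^0,\quad r_0=\one_{(0,1)},\quad x_1=\theta^1\circ\gamma,\quad r_1=\sqrt{\gamma'}\,\one_{(0,1)}\circ\gamma.
\]
Where exactly one radius vanishes, $|x_0-x_1|\ge\frac14$. By \eqref{eq:cost}, the cost is $\lesssim\|v'\|^2+\|\theta^0-\theta^1\circ\gamma\|^2$.
\end{proof}

\section{Wasserstein-Fisher-Rao is Hilbertian up to a constant}\label{sec:emb}
The mean and the range are already vectors, and they depend on $\mu$ in a Lipschitz way. By Proposition \ref{prop:recover}, it remains to construct a vector that detects whether the positions of two measures agree up to a reparametrization of small energy.

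The main idea is the following. In every window we choose two pieces at random, called anchors, and use them as origin and unit of an affine coordinate. We then record the coordinates of the neighboring anchors and of the other pieces. These coordinates are blind to affine reparametrizations, so they only see second differences of $v$, which are square summable over scales by \eqref{eq:dor}. Averaging over many possible anchors controls the errors $n$ of Lemma \ref{lem:velocity}. Conversely, if two measures have similar coordinates, the affine maps between their frames can be glued into a reparametrization. The randomness is only a way of describing weights, and the resulting map is deterministic.

\subsection{Random frames}
Fix a smooth function $\varphi\ge0$ supported in $[1,2]$ with $\int\varphi(r)^2\dd r/r=1$. A \emph{marker} is a pair $\sigma=(\omega,\eta)\in\Omega\times(0,\infty)$, and $\eta$ is its \emph{tolerance}. We set
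\[
\mathrm d\sigma=\tfrac1{100}\dd\omega\,\frac{\mathrm d\eta}\eta,\qquad a(\sigma)=\varphi(|h(\omega)|/\eta),\qquad\mathrm dm=a^2\dd\sigma,\qquad s(\sigma)=s(\omega).
\]
Only markers with $a>0$ play a role. They satisfy $\eta\le|h|\le2\eta$, so $\eta\le4$, and $m$ projects to $\frac1{100}\dd\omega$ on $\{h\ne0\}$. Write $m(J,t)=m(\{s\in J,\ \eta\ge t\})$. By Lemma \ref{lem:force}, there is a universal $C_1\ge1$ such that
\begin{equation}\label{eq:m}
m(\R,t)\le\frac1{100\,t},\qquad t\,m(J,t)\le C_1T\,m(J^{10T},T)\quad\text{for }0<t\le T\le\tfrac14.
\end{equation}

A \emph{window} $R=(z,W)$ has a center $z\in\R$, a scale $W\le1$ and one of two profiles $\chi$. The \emph{near} profile equals $1$ for $|y|\le2$ and $0$ for $|y|\ge3$. The \emph{far} profile equals $1$ for $2\le|y|\le8$, and $0$ for $|y|\le1$ and $|y|\ge9$. Both are affine in between. Define
\[
b_R(\sigma)=\sqrt W\,\chi\Big(\frac{s(\sigma)-z}W\Big)a(\sigma),\qquad E_R(T)=\int_{\{\eta\ge T\}}b_R^2\dd\sigma.
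\]
The function $E_R$ is continuous and nonincreasing, and $E_R(T)\ge1$ forces $T\le W/100$. Fix smooth functions $\zeta,\tilde\zeta\ge0$, with $\zeta$ supported in $[1,2]$ and $\int\zeta^2=1$, and with $\tilde\zeta\le1$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Put
\[
p_R(\sigma)=b_R(\sigma)^2\zeta(E_R(\eta))^2,\qquad\tilde p_R(\sigma)=b_R(\sigma)^2\tilde\zeta(E_R(\eta))^2.
\]
Then $\int\tilde p_R\dd\sigma\le3$ and
\[
\int_{\{\eta\ge T\}}p_R\dd\sigma=Y(E_R(T)),\qquad Y(y):=\int_0^y\zeta^2.
\]
In particular, $p_R$ is a subprobability density, and it has mass one if $E_R(0+)\ge2$. The function $\sqrt{1-Y}$ is Lipschitz, since $1-Y$ is nonnegative with bounded second derivative.

\begin{definition}\label{def:frame}
Let $\kappa=1/(2C_1)$, and let $Q=(z,w)$ be a near window with $w<1$. A random \emph{frame} $f$ at $Q$ is drawn as follows.
\begin{enumerate}
\item Draw a first anchor $\sigma$, with tolerance $\eta$, from $p_Q$. With the remaining probability, there is no frame.
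\item For $W=8w,16w,\dots$ up to $1$, draw $\sigma^*$ from $p_R$ in the far window $R=(z,W)$. Accept it, and stop, if it exists and its tolerance is at least $\vartheta=\kappa\eta W/w$.
\end{enumerate}
The frame is $f=(\sigma,W,\sigma^*)$ if a second anchor is accepted, and $f=(\sigma,\infty)$ otherwise, in which case we say that $W=\infty$. Its origin, unit and tolerance are
\[
o_f=s(\sigma),\qquad L_f=\frac{s(\sigma^*)-s(\sigma)}W\ \ (L_f=1\text{ if }W=\infty),\qquad\eta_f=\eta.
\]
For $w=1$ there is a single trivial frame, with $o_f=0$, $L_f=1$ and $\eta_f=\infty$.
\end{definition}
We write $P_Q(f)$ for the density of the frame with respect to the measure $\mathrm df$ built from $\mathrm d\sigma$, $\mathrm d\sigma^*$ and counting in $W$, which does not depend on $\mu$. Note that $\frac12\le|L_f|\le10$ whenever $P_Q(f)>0$.

A \emph{link} is a pair of near windows $Q=(z,w)$ and $Q'=(z+iw/2,w/2)$ with $i\in\{-2,\dots,2\}$. We use two types of labels $\lambda$, each with a tolerance, a density and coordinates in $\R^2$:
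\begin{align*}
\lambda&=(w,i,f,f'):&\eta_\lambda&=\min\{\eta_f,\eta_{f'}\},&\Pi_z&=P_Q(f)P_{Q'}(f'),&y&=\Big(\frac{o_{f'}-o_f}{L_f},\frac{wL_{f'}}{L_f}\Big);\\
\lambda&=(w,i,f,\sigma):&\eta_\lambda&=\eta(\sigma),&\Pi_z&=P_Q(f)\tilde p_{Q'}(\sigma),&y&=\Big(\frac{s(\sigma)-o_f}{L_f},0\Big).
\end{align*}
Labels of the second type are restricted to $\eta(\sigma)\le\eta_f$. The labels carry a natural measure $\mathrm d\lambda$, again independent of $\mu$. Let $e(y)\in L^2(\R^2)$ be translated Gaussians with $\langle e(y),e(y')\rangle=\exp(-|y-y'|^2)$.

\begin{definition}
For $\mu\in\calP$, we define $\Xi(\mu)\in L^2(\mathrm d\lambda;L^2(\R^2))$ by
\[
\Xi(\mu)(\lambda)=A(\lambda)\,e\big(y(\lambda)/\eta_\lambda\big),\qquad A(\lambda)=\frac{\eta_\lambda}w\Big(\int_\R\Pi_z(\lambda)\dd z\Big)^{1/2},
\]
with value $0$ where $A=0$.
\end{definition}

\subsection{Counting the uses of a marker}
We first show that the search for a second anchor is rarely long. For $w\le r\le1$, let $S_{w,r}$ be the set of $z$ such that, with positive probability, the frame at $(z,w)$ exists and has $W\ge r$.

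\begin{lemma}\label{lem:reach}
Every interval $J$ of length $r$ satisfies $|S_{w,r}\cap J|\lesssim w$.
\end{lemma}
\begin{proof}
Let $z,z'\in S_{w,r}\cap J$, and choose for each a first anchor after which $W\ge r$ has positive probability. We may assume that their tolerances satisfy $\eta\le\eta'$. Suppose that $|z-z'|\ge48w/\kappa$, and take the scale $W$ with $3W\le|z-z'|<6W$. Then $8w/\kappa\le W<r$, and $\vartheta=\kappa\eta W/w$ lies in $[\eta,W/100]$.

The anchor at $z'$ gives $m(B(z',3w),\eta)\ge1/w$. The $10\vartheta$-neighborhood of $B(z',3w)$ lies where the profile of the far window $R=(z,W)$ equals $1$. By \eqref{eq:m},
\[
E_R(\vartheta)\ge\frac{W\eta}{C_1\vartheta w}=2.
\]
The search started from $z$ therefore stops almost surely by scale $W$, a contradiction. Hence $S_{w,r}\cap J$ has diameter at most $48w/\kappa$.
\end{proof}

Each marker has a natural scale
\[
\varrho(\sigma)=\sup\{r\le1:\ r\,m(B(s(\sigma),r),\eta)<1\}>0.
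\]
For a window $R$ of scale $W$, we set $\pi_R(\sigma)=\min\{1,\sqrt{W/\varrho(\sigma)}\}$ if $b_R(\sigma)>0$ and $E_R(\eta)\le3$, and $\pi_R(\sigma)=0$ otherwise. We also define a measure $\nu$ on windows by
\[
\int F\dd\nu=\sum_{W<1}\int_\R F_{\rm near}(z,W)\frac{\mathrm dz}W+\sum_{W\le1}\ \sum_{w\le W/8}\int_{S_{w,W}}F_{\rm far}(z,W)\frac{\mathrm dz}W.
\]

\begin{lemma}\label{lem:count}
The following properties hold.
\begin{enumerate}
\item If $p_R(\sigma)>0$, then $\pi_R(\sigma)\gtrsim1$ and $\eta\lesssim W$. The same holds for $R=Q'$ if $(Q,Q')$ is a link, $P_Q(f)>0$, $\eta\le\eta_f$ and $\tilde p_{Q'}(\sigma)>0$.
\item $\int_{\{\pi_R>0\}}b_R^2\,\pi_R^{-1}\dd\sigma\lesssim1$ for every window $R$.
\item $\int\pi_R(\sigma)\dd\nu(R)\lesssim1$ for every marker $\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $E_R(\eta)\ge1$ and $|s(\sigma)-z|\le9W$, then $\eta\le W$ and $m(B(s(\sigma),18W),\eta)\ge1/W$, so $\varrho(\sigma)\le18W$. This gives the first part of point 1. The second part follows by applying the same observation to $Q$ when $w<1$, and it is trivial when $w=1$.

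In point 2, the markers with $\varrho\le20W$ contribute $\lesssim1$, because $\int_{\{E_R(\eta)\le3\}}b_R^2\dd\sigma\le3$. For $r\ge20W$, the markers in the window with $\varrho>r$ have $m$-measure at most $1/r$. Indeed, by the definition of $\varrho$, this bound holds for those whose tolerance is at least that of any given one of them. Summing over $r=20\cdot2^jW$, the remaining contribution is $\lesssim\sum_r\sqrt{W/r}\lesssim1$.

For point 3, let $G_W$ be the set of centers $z$ with $\pi_{(z,W)}(\sigma)>0$, for either profile. It lies in $B(s(\sigma),9W)$. If $W>2\varrho$, then $m(B(s(\sigma),2\varrho),\eta)\ge1/(2\varrho)$. For $z\in G_W$, the value $\chi>0$ of the profile at the marker therefore satisfies
\[
3\ge E_R(\eta)\ge\frac W{2\varrho}\Big(\chi-\frac{2\varrho}W\Big)_+^2.
\]
Thus $\chi\lesssim\sqrt{\varrho/W}$, and $|G_W|\lesssim W\sqrt{\varrho/W}$. By Lemma \ref{lem:reach}, also $|G_W\cap S_{w,W}|\lesssim w$. A scale $W>2\varrho$ hence contributes $\lesssim\sum_{w\le W}\min\{w/W,\sqrt{\varrho/W}\}\lesssim(\varrho/W)^{1/4}$, and a scale $W\le2\varrho$ contributes $\lesssim\sqrt{W/\varrho}$. Both series are geometric.
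\end{proof}

\subsection{Upper bound}
\begin{proposition}\label{prop:upper}
For $\mu^0,\mu^1\in\calP$, we have $\|\Xi(\mu^0)\|\lesssim1$ and $\|\Xi(\mu^0)-\Xi(\mu^1)\|\lesssim\calU(\mu^0,\mu^1)$.
\end{proposition}
\begin{proof}
Bound $\eta_\lambda$ by the tolerance of the marker drawn in $Q'$. Points 1 and 3 of Lemma \ref{lem:count}, followed by Lemma \ref{lem:force}, give
\[
\int A^2\dd\lambda\lesssim\iint\pi_R\,\eta^2\dd m\dd\nu(R)\lesssim\int\eta^2\dd m\lesssim1.
\]
Now consider the path of Section \ref{sec:paths}. For a fixed label, $\sqrt{\Pi_z}$ involves only markers whose tolerance is bounded below, and hence only finitely many levels. By Lemma \ref{lem:velocity} it is Lipschitz in $(\tau,z)$, and $\Xi(\lambda)$ is Lipschitz in $\tau$. By Minkowski's inequality and \eqref{eq:path}, it suffices to show that for a.e.\ $\tau$
\begin{equation}\label{eq:goal}
\int\dot A^2\dd\lambda+\int\!\!\int_\R\frac{|\dot y|^2}{w^2}\,\Pi_z\dd z\dd\lambda\lesssim\calN^2.
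\end{equation}

\emph{Step 1: a single window.} Let $\mathcal V(\sigma)=\sup_{r\ge\eta}r^{-1}\int_{B(s,r)}|v'|$ and
\[
\calJ_R=\int\pi_R\big(\eta^2\dot a^2+a^2n^2+a^2\eta^2\mathcal V^2\big)\dd\sigma.
\]
We have $\int\eta^2\dot a^2\dd\sigma\lesssim\int\dot h^2\dd\omega$. By Lemma \ref{lem:force}, the image of $\eta^2\dd m$ in the variables $(s,\eta)$ satisfies the hypothesis of \eqref{eq:carleson}. Lemma \ref{lem:velocity} and point 3 of Lemma \ref{lem:count} thus yield
\begin{equation}\label{eq:J}
\int\calJ_R\dd\nu(R)\lesssim\calN^2.
\end{equation}
For a link of scale $w$, let $v_w(z)$ be the average of $v$ on $B(z,w)$, and let $D=\partial_\tau+v_w(z)\partial_z$. Let $R$, of scale $W$, be any near or far window used by this link. Then $Db_R=0$ a.e.\ where $b_R=0$, and elsewhere
\[
|Db_R|\le\sqrt W\Big(|\dot a|+\frac aW|n|+\frac aW\int_{B(s,10W)}|v'|\Big).
\]
Consequently,
\begin{equation}\label{eq:Db}
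\int\pi_R\min\{\eta,W\}^2(Db_R)^2\dd\sigma\lesssim W\calJ_R.
\end{equation}
Suppose that $1\le E_R(T)\le3$. The markers contributing to $E_R(T)$ then satisfy $\pi_R>0$ and $T\le\min\{\eta,W\}$. By Cauchy--Schwarz and point 2 of Lemma \ref{lem:count},
\begin{equation}\label{eq:DE}
T^2|DE_R(T)|^2\le4\int_{\{\pi_R>0\}}\frac{b_R^2}{\pi_R}\dd\sigma\int_{\{\eta\ge T\}}\pi_R\,T^2(Db_R)^2\dd\sigma\lesssim W\calJ_R.
\end{equation}
Combining \eqref{eq:Db}, \eqref{eq:DE} and point 1 of Lemma \ref{lem:count}, we get for every $\vartheta>0$
\begin{equation}\label{eq:Dp}
\int\eta^2(D\sqrt{p_R})^2\dd\sigma+\vartheta^2\Big(D\sqrt{1-Y(E_R(\vartheta))}\Big)^2\lesssim W\calJ_R.
\end{equation}
In the same way, $\int_{\{\eta\le\eta_f\}}\eta^2(D\sqrt{\tilde p_{Q'}})^2\dd\sigma\lesssim w\calJ_{Q'}$ whenever $P_Q(f)>0$.

\emph{Step 2: the amplitudes.} Given the first anchor, the search in Definition \ref{def:frame} is a finite sequence of experiments. Each returns either an accepted marker, with density $p_R\one_{\{\eta^*\ge\vartheta\}}$, or a rejection, with probability $1-Y(E_R(\vartheta))$. Call $\int(D\sqrt P)^2$ the information of a law $P$. The information of the search is the sum of the informations of the experiments, each weighted by the probability that it is performed. This is the chain rule for Fisher information: the cross terms vanish because each experiment has total mass one.

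By \eqref{eq:Dp}, the experiment at scale $W$ has information $\lesssim W\calJ_R/\vartheta^2$, and it is performed only if $z\in S_{w,W}$. Since $\eta_f^2/\vartheta^2=\kappa^{-2}w^2/W^2$, we obtain for $Q=(z,w)$ with $w<1$
\[
\frac1{w^2}\int\eta_f^2(D\sqrt{P_Q})^2\dd f\lesssim\frac{\calJ_Q}w+\sum_{8w\le W\le1}\one_{S_{w,W}}(z)\frac{\calJ_{(z,W)}}W,
\]
where the windows in the sum are far. The same holds for $Q'$, and the trivial frame contributes nothing. Integrating in $z$ and summing in $w$, the right-hand side gives exactly $\int\calJ_R\dd\nu$.

Integration by parts shows that $\partial_\tau\int\Pi_z\dd z=\int(D\Pi_z+v_w'\Pi_z)\dd z$, so
\[
\dot A^2\le\frac{\eta_\lambda^2}{w^2}\int\Big(D\sqrt{\Pi_z}+\tfrac12v_w'\sqrt{\Pi_z}\Big)^2\dd z.
\]
We expand $D\sqrt{\Pi_z}$ by the product rule. In each term we bound $\eta_\lambda$ by the tolerance of the differentiated factor, and the mass of the other factor by $3$. For the remaining term we use $|v_w'(z)|\lesssim\mathcal V(\sigma)$, where $\sigma$ is the marker drawn in $Q'$, together with point 1 of Lemma \ref{lem:count}. This gives $\int\dot A^2\dd\lambda\lesssim\int\calJ_R\dd\nu\lesssim\calN^2$.

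\emph{Step 3: the coordinates.} For a frame $f$ at $(z,w)$, let
\[
l_f(s)=\dot o_f+\frac{\dot L_f}{L_f}(s-o_f),\qquad\err(f)=\frac1w\|l_f-v\|_{L^\infty(B(z,10w))}.
\]
For labels of the first type, $\dot y_1=(l_{f'}-l_f)(o_{f'})/L_f$ and $\dot y_2=w(L_{f'}/L_f)(l_{f'}'-l_f')$, so $|\dot y|\lesssim w(\err(f)+\err(f'))$. For the second type, $|\dot y|\lesssim w\err(f)+|n(\sigma)|$, and the contribution of $n(\sigma)$ to \eqref{eq:goal} is $\lesssim\int\calJ_R\dd\nu$. The trivial frame has $\err(f)\le\|v\|_{L^\infty}\le\calN$, and it occurs only for bounded $z$. It remains to prove
\begin{equation}\label{eq:err}
\sum_{w<1}\int_\R\int\err(f)^2P_{(z,w)}(f)\dd f\dd z\lesssim\calN^2.
\end{equation}
At each anchor, the affine function $l_f$ takes the value $v(s)+n$. The slopes of the best affine approximations of $v$ at the scales $r$ and $2r$ differ by $\lesssim\beta(z,r)+\beta(z,2r)$. Hence
\[
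\err(f)\lesssim\frac{|n(\sigma)|}w+\frac{|n(\sigma^*)|}W+\sum_{w\le r\le\min\{W,1\}}\beta(z,r),
\]
where $r$ is dyadic, and the second term is replaced by $\|v\|_{L^\infty}$ if $W=\infty$. By point 1 of Lemma \ref{lem:count}, the two terms with $n$ contribute $\lesssim\int\calJ_R\dd\nu$ to \eqref{eq:err}. The case $W=\infty$ requires $z\in S_{w,1}\cap[-7,8]$, a set of measure $\lesssim w$, so it contributes $\lesssim\sum_ww\,\calN^2$.

Finally, $\beta(z,r)\lesssim\beta(z',2r)$ for $|z-z'|\le r$. By Cauchy--Schwarz and Lemma \ref{lem:reach}, the last term contributes at most a constant times
\[
\sum_{w\le r\le1}\sqrt{\frac rw}\int_{S_{w,r}}\beta(z,r)^2\dd z\lesssim\sum_{w\le r\le1}\sqrt{\frac wr}\int_\R\beta(z,2r)^2\dd z\lesssim\|v'\|^2,
\]
where we used \eqref{eq:dor}. This proves \eqref{eq:err}, and with it \eqref{eq:goal}.
\end{proof}

\subsection{Lower bound}\label{sec:lower}
\begin{proposition}\label{prop:lower}
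For all $\mu^0,\mu^1\in\calP$ there is $v\in H^1(\R)$, supported in $[-10,10]$, with
\[
\|v'\|^2+\int\min\{|h^0|,|s^1-s^0-v(s^0)|\}^2\dd\omega\lesssim\|\Xi(\mu^0)-\Xi(\mu^1)\|^2.
\]
\end{proposition}
\begin{proof}
All densities, as well as $m$ and $E_R$, refer to $\mu^0$. A frame $f$ consists of markers, so it has an origin and a unit for both measures. It thus defines an affine map
\[
\Gamma_f(s)=o_f^1+\frac{L_f^1}{L_f^0}(s-o_f^0),
\]
which is the identity for the trivial frame.

\emph{Step 1: choice of frames.} When $\Pi_z(\lambda)>0$, let $\Delta=\sup_{B(z,w)}|\Gamma_f-\Gamma_{f'}|$ for labels of the first type, and $\Delta=|s^1(\sigma)-\Gamma_f(s^0(\sigma))|$ for the second. We claim that
\begin{equation}\label{eq:ray}
\|\Xi(\mu^0)(\lambda)-\Xi(\mu^1)(\lambda)\|\gtrsim A^0(\lambda)\min\{1,\Delta/\eta_\lambda\}.
\end{equation}
This is clear if $A^1(\lambda)=0$. Otherwise all units have modulus comparable to $1$ for both measures. For the first type,
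\[
y_1^1-y_1^0=\frac{(\Gamma_{f'}-\Gamma_f)(o_{f'}^0)}{L_f^1},\qquad y_2^1-y_2^0=\frac{wL_{f'}^0}{L_f^1}(\Gamma_{f'}'-\Gamma_f'),
\]
and for the second type $|y^1-y^0|=\Delta/|L_f^1|$. Hence $\Delta\lesssim|y^1-y^0|$. Now \eqref{eq:ray} follows, because the distance from $e(y)$ to the line spanned by $e(y')$ is $\gtrsim\min\{1,|y-y'|\}$.

Let $z_0$ be uniform in $[0,1]$. For $j\ge0$, let $\calQ_j$ be the family of near windows of scale $2^{-j}$ with centers in $z_0+2^{-j}\mathbb Z$. Draw independent frames in all these windows, and write $\Gamma_Q,\eta_Q$ for their maps and tolerances, with $\eta_Q=0$ if there is no frame. For a link $(Q,Q')\in\calQ_j\times\calQ_{j+1}$, said to be of generation $j$, put $\eta_{QQ'}=\min\{\eta_Q,\eta_{Q'}\}$ and let $\Delta_{QQ'}$ be as above. Consider
\[
\Sigma=\sum_{\text{links}}\frac1w\Big(\min\{\eta_{QQ'},\Delta_{QQ'}\}^2+\int_{\{\eta\le\eta_Q\}}\min\{\eta,|s^1-\Gamma_Q(s^0)|\}^2\,\tilde p_{Q'}\dd\sigma\Big),
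\]
where terms involving a missing frame are zero. Averaging in $z_0$ turns the sums over centers into integrals against $\mathrm dz/w$. By \eqref{eq:ray}, the expectation of $\Sigma$ is $\lesssim\|\Xi(\mu^0)-\Xi(\mu^1)\|^2$. We fix a realization for which $\Sigma$ satisfies this bound and for which, as happens almost surely,
\begin{equation}\label{eq:E2}
E_Q(\eta)\le2\qquad\text{for all }Q\text{ of scale less than }1\text{ and all }\eta>0\text{ with }\eta\ge\eta_Q.
\end{equation}

\emph{Step 2: gluing.} Fix a smooth $\psi$, positive on $(-1,1)$ and zero elsewhere, whose integer translates sum to one. Let $\psi_Q(s)=\psi((s-z)/w)$. Windows of consecutive generations with $\psi_Q\psi_{Q'}\not\equiv0$ form a link. Call a link \emph{good} if both frames exist and $\Delta_{QQ'}\le\eta_{QQ'}$, and \emph{bad} otherwise. Define
\[
v=\sum_{\text{good links}}u_{QQ'},\qquad u_{QQ'}=\psi_Q\psi_{Q'}(\Gamma_{Q'}-\Gamma_Q),
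\]
and let $v_j$ be the sum over generations less than $j$. The series converges uniformly because $\Delta_{QQ'}\le w$, and it is supported in $[-10,10]$.

The derivatives of order $l\le2$ of $u_{QQ'}$ are $\lesssim\Delta_{QQ'}w^{-l}$. For two terms $u,\tilde u$ of scales $w\ge\tilde w$, this gives
\[
|\langle u',\tilde u'\rangle|=|\langle u'',\tilde u\rangle|\lesssim\Big(\frac{\tilde w}w\Big)^{3/2}\frac{\Delta}{\sqrt w}\,\frac{\tilde\Delta}{\sqrt{\tilde w}}.
\]
The support of a term of scale $w$ meets $\lesssim w/\tilde w$ supports of scale $\tilde w$, and each of the latter meets $\lesssim1$ supports of scale $w$. By Cauchy--Schwarz and summation over pairs of scales,
\[
\|v'\|^2\lesssim\sum_{\text{good links}}\Delta_{QQ'}^2/w\le\Sigma.
\]

\emph{Step 3: testing the markers.} Fix a marker $\sigma$ and write $s=s^0(\sigma)$. Let $j(\sigma)\ge0$ be the largest $j$ such that $\eta\le\eta_Q$ for all $Q\in\calQ_0\cup\dots\cup\calQ_j$ with $\psi_Q(s)>0$. It is finite because $\eta_Q\le w$ for $w<1$. By maximality, some $Q'\in\calQ_{j(\sigma)+1}$ has $\psi_{Q'}(s)>0$ and $\eta_{Q'}<\eta$. By \eqref{eq:E2}, $E_{Q'}(\eta)\le2$, so $\tilde p_{Q'}(\sigma)=2^{-j(\sigma)-1}a(\sigma)^2$. This has two consequences:
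\begin{gather}
\int\sum_{Q\in\calQ_{j(\sigma)},\,\psi_Q(s)>0}\min\{\eta,|s^1-\Gamma_Q(s)|\}^2\dd m\le2\Sigma,\label{eq:test}\\
m(\{j(\sigma)=j,\ s\in J\})\lesssim2^j\qquad\text{if }|J|\le2^{1-j}.\label{eq:pack}
\end{gather}

Call $\sigma$ \emph{lost} if some bad link of generation less than $j(\sigma)$ has $\psi_Q\psi_{Q'}(s)>0$. Such a link has both frames, and $\eta\le T:=\eta_{QQ'}\le w/200$. Let $J=\{\psi_Q\psi_{Q'}>0\}$. Both profiles equal $1$ on $J^{10T}$, and one of the two frames has tolerance $T$. So \eqref{eq:E2} gives $m(J^{10T},T)\le4/w$. By \eqref{eq:m},
\[
\int_{\{s\in J,\ \eta\le T\}}\eta^2\dd m\le\int_0^T2t\,m(J,t)\dd t\le\frac{8C_1T^2}w.
\]
This link contributes at least $T^2/w$ to $\Sigma$. Hence $\int_{\rm lost}\eta^2\dd m\lesssim\Sigma$.

If $\sigma$ is not lost, the sum defining $v_{j(\sigma)}(s)$ telescopes, and
\[
s+v_{j(\sigma)}(s)=\sum_{Q\in\calQ_{j(\sigma)}}\psi_Q(s)\Gamma_Q(s).
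\]
Together with \eqref{eq:test}, this shows that $\int\min\{\eta,|s^1-s-v_{j(\sigma)}(s)|\}^2\dd m\lesssim\Sigma$. For the tail, Cauchy--Schwarz gives
\[
|v-v_j|^2\lesssim\sum_{i\ge j}(3/2)^{i-j}\sum_{\text{good, generation }i}\psi_Q\psi_{Q'}\Delta_{QQ'}^2.
\]
By \eqref{eq:pack}, it follows that
\[
\int|v-v_{j(\sigma)}|^2(s)\dd m\lesssim\sum_{i\ge0}\ \sum_{\text{good, generation }i}\Delta_{QQ'}^2\sum_{j\le i}(3/2)^{i-j}2^j\lesssim\sum_{\text{good links}}\frac{\Delta_{QQ'}^2}w\le\Sigma.
\]
Therefore $\int\min\{\eta,|s^1-s^0-v(s^0)|\}^2\dd m\lesssim\Sigma$. The claim follows because $\eta\ge|h^0|/2$ and $m$ projects to $\frac1{100}\dd\omega$ on $\{h^0\ne0\}$.
\end{proof}

\subsection{Embedding result}
The two bounds, combined with the results of Section \ref{sec:round}, give our main theorem.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. For $X=\R$ and for $X=S^1$, there exist a separable Hilbert space $H$ and a map $\Psi:\mathcal M_+(X)\to H$ such that
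\[
\calU(\mu^0,\mu^1)\le\|\Psi(\mu^0)-\Psi(\mu^1)\|\le C\,\calU(\mu^0,\mu^1)\qquad\text{for all }\mu^0,\mu^1\in\mathcal M_+(X).
\]
In particular, any two positively oriented convex loops satisfy
\[
\dS(c_0,c_1)\le\|\Psi(\mu_{c_0})-\Psi(\mu_{c_1})\|\le C\,\dS(c_0,c_1).
\]
\end{theorem}
\begin{proof}
On $\calP$, consider $\Psi_0(\mu)=(\bar\mu,h,\Xi(\mu))$. It is bounded by Lemma \ref{lem:force} and Proposition \ref{prop:upper}. It is Lipschitz by Lemma \ref{lem:velocity}, \eqref{eq:path} and Proposition \ref{prop:upper}. Inserting the function $v$ of Proposition \ref{prop:lower} into Proposition \ref{prop:recover} gives $\calU(\mu^0,\mu^1)\lesssim\|\Psi_0(\mu^0)-\Psi_0(\mu^1)\|$. Lemma \ref{lem:red} and a rescaling give the first statement, and Theorem \ref{thm:CI} gives the second.
\end{proof}

\section{Consequences and limits of linearization}\label{sec:cons}
\subsection{Euclidean methods for convex shapes}
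\begin{corollary}
Let $C$ be the constant of Theorem \ref{thm:main}.
\begin{enumerate}
\item There is a positive definite kernel $K$ on convex loops with $\exp(-C^2\dS^2)\le K\le\exp(-\dS^2)$.
\item Any $N\ge2$ convex loops embed into a Euclidean space of dimension $O(\log N)$ with distortion at most $2C$.
\item In every dimension $d$, the sliced distance $\big(\int_{S^{d-1}}\calU^2(u_\#\mu^0,u_\#\mu^1)\dd u\big)^{1/2}$ on $\mathcal M_+(\R^d)$ embeds into a Hilbert space with distortion at most $C$. Here $u$ acts by $x\mapsto u\cdot x$, as in the slicing of unbalanced transport in \cite{BNSFC}.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $K(c_0,c_1)=\exp(-\|\Psi(\mu_{c_0})-\Psi(\mu_{c_1})\|^2)$ for point 1, apply the Johnson--Lindenstrauss lemma \cite{JL} for point 2, and map $\mu$ to the function $u\mapsto\Psi(u_\#\mu)$ for point 3.
\end{proof}
The result is specific to low dimension. On $\R^3$, rescalings of $\calU$ converge to the $2$-Wasserstein distance \cite[Theorem 7.24]{LMS}, so by \cite{ANN} no such embedding exists there.

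\subsection{Choosing parametrizations is not enough}
Constant speed parametrization and alignment to a template both represent a shape by the SRVT of one of its parametrizations. Such maps never decrease distances, but they can increase them by an arbitrary factor.

\begin{proposition}\label{prop:nosection}
Choose a parametrization of each regular $N$-gon of unit length, considered up to translation, and suppose that the resulting map $c\mapsto q_c$ is $\Lambda$-Lipschitz from $\dS$ to $L^2$. Then $\Lambda\ge N/\pi$.
\end{proposition}
\begin{proof}
Let $q_t$ correspond to a fixed polygon rotated by the angle $t\in[0,2\pi/N]$. Then $t\mapsto q_t$ is $\Lambda$-Lipschitz, and $q_{2\pi/N}=q_0$. For a.e.\ $u\in S^1$, the path $t\mapsto q_t(u)$ has an absolutely continuous representative, which is closed, and $\mathrm e^{-\mathrm it}q_t(u)$ lies in a fixed union of $N$ rays. If this path avoided the origin, its argument would increase by exactly $2\pi/N$, and it could not be closed. Hence $2|q_0(u)|\le\int_0^{2\pi/N}|\partial_tq_t(u)|\dd t$. Taking $L^2$ norms gives $2\le2\pi\Lambda/N$.
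\end{proof}

\subsection{The role of convexity}
Let $\ed$ be the edit distance on $\{0,1\}^n$. Andoni and Krauthgamer \cite{AK} proved that any map $F$ into a Hilbert space with $\ed(x,y)\le\|F(x)-F(y)\|^2\le K\ed(x,y)$ for all $x,y$ has $K\gtrsim\log n/\log\log n$.

\begin{proposition}\label{prop:stairs}
For large $n$, every embedding into a Hilbert space of the simple polygons with $2n+2$ edges, with the distance $\dS$, has distortion $\gtrsim\sqrt{\log n/\log\log n}$.
\end{proposition}
\begin{proof}
For $x\in\{0,1\}^n$, let $c_x$ move $1+x_i$ units east and then one unit north, for $i=1,\dots,n$, and close it with one edge going west and one going south. It suffices to show $\dS^2(c_x,c_y)\asymp\ed(x,y)$.

The two sequences of unit steps have a common subsequence that omits $\lesssim\ed(x,y)$ steps. Match the common steps, and traverse each omitted step while the other curve almost stands still. In the limit each omitted step costs $1$, which gives the upper bound.

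Conversely, fix parametrizations with total cost $\mathcal C=\|q_{c_x}-q_{c_y}\|^2$. Distinct edge directions have nonpositive inner product. If the curves are never on their south edges simultaneously, then $\mathcal C\ge n\ge\ed(x,y)$. We may thus start both curves at a time when they are.

Call an edge of $c_x$ cheap if the cost incurred while traversing it is below $\delta=10^{-3}$. During that time, $c_y$ travels less than $\delta$ in other directions, and the square roots of the lengths traveled by the two curves differ by less than $\sqrt\delta$. If an eastward edge and both of its neighbors are cheap, it is therefore matched to a single eastward edge of $c_y$, up to a length error below $\frac15$. The two edges then have the same integer length. This matching is injective and preserves order, and it omits at most $2\mathcal C/\delta$ eastward edges. It gives a common subsequence of $x$ and $y$, so $\ed(x,y)\le4\mathcal C/\delta$.
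\end{proof}

\end{document}
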